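# EXACT RISK REGIONS FROM POINTWISE MINIMA AND MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model that agrees with itself can still be wrong, so unlabeled deployment prompts determine its risk only up to a set. A recent paper computes this set from a promptwise band on agreement bias and one source average. Its proof obtains the endpoints from weak-* compactness, and the classical alternative obtains them by thresholding a density ratio. We prove the same theorem, on arbitrary measurable spaces, with neither tool. A mixture of the pointwise minimum and maximum of nearly optimal solutions is again nearly optimal when it has the right source mean. This follows from one averaging identity, and bounded convergence then gives an exact optimizer. The argument has no separate cases for atoms, ties, extreme budgets, or missing overlap. We also recover the companion overlap theorem without a density.

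## 1 INTRODUCTION

Suppose a model always repeats its first answer and is wrong on 20% of a benchmark split evenly between arithmetic and history. In deployment, 90% of the questions concern history. Deployment error is 4% if the mistakes all fall on arithmetic and 36% if they all fall on history. Every intermediate value fits the same evidence.

*Repetition Is Not Accuracy in Large Language Model Evaluation* (Anonymous, 2027), called the source paper below, turns such examples into an exact identification result. Its Theorem 4 gives all target risks compatible with a promptwise bias band and a source mean. Its Theorem 3 gives the worst-case ambiguity when the whole labeled source law is known. We prove both statements in full. The semantic, transfer, and sampling results of that paper are not our subject.

The one substantial step is to show that the extreme risks are attained. With finitely many prompts this is a bounded linear program. On a general prompt space, a maximizing sequence may have no pointwise convergent subsequence. Existing arguments respond by moving to a function space, or by taking a Radon–Nikodym derivative and sorting prompts by its value. We work with the sequence itself. The paper has three parts.

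1. **One averaging identity yields the exact region (Section 3).** If the errors of an optimizing sequence decay geometrically, some mixture of its pointwise lower and upper limits is feasible and optimal.
2. **One null set yields the overlap frontier (Section 4).** Worlds with the same source law have the same accuracy almost everywhere under the source, so no reweighting is required.
3. **The proof has fewer prerequisites and no case analysis (Section 5).** Its limiting steps use only bounded convergence and the Bolzano–Weierstrass theorem in $[0,1]$. We compare it with the source proof and with the classical alternatives.

## 2 Problem Setting and Notation

We keep the model and notation of the source paper. Source and target prompts have laws $P$ and $Q$ on an arbitrary measurable space $\mathcal X$. A *world* consists of a response kernel $G$ and a measurable truth $y^\star$. Fix a jointly measurable symmetric score $s_x$ with values in $[0,1]$. For independent $A,A'\sim G(\cdot\mid x)$, accuracy, agreement, and agreement bias are

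$$a(x)=\mathbb E\,s_x(A,y^\star(x)),\qquad c(x)=\mathbb E\,s_x(A,A'),\qquad h=c-a.$$

With $C_Q=\mathbb E_Qc$, the target risk is

$$R_Q=1-\mathbb E_Qa=1-C_Q+\mathbb E_Qh. \tag{1}$$

Let $S$ be a $P$-null set of largest $Q$-measure, and put

$$\beta=Q(S),\qquad Q^\perp=Q(\,\cdot\cap S),\qquad Q^{\rm ac}=Q(\,\cdot\setminus S). \tag{2}$$

Appendix A.1 recalls the elementary proof that $S$ exists and that (2) is the Lebesgue decomposition. The source paper writes $\int f\,dQ^{\rm ac}$ as $\mathbb E_P[wf]$, where $w=dQ^{\rm ac}/dP$. The two expressions agree by the definition of $w$. Our proofs use only the first.

## 3 Exact Risk Regions from Pointwise Envelopes

In the reduced model of the source paper, the evaluator knows $P$, $Q$, $C_Q$, a source mean $H_P$, and measurable limits $c-1\le\underline h\le\overline h\le c$. The compatible bias functions, called *links*, form the convex set

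$$\mathcal H=\{h\text{ measurable}:\ \underline h\le h\le\overline h,\ \ \mathbb E_Ph=H_P\}.$$

The identified set is the image of $\mathcal H$ under (1). Convexity makes it an interval, and the first question is whether that interval contains its ends.

**Lemma 1 (Attainment).** *If $\mathcal H$ is nonempty, then $\mathbb E_Qh$ has a maximum and a minimum on $\mathcal H$.*

The proof measures a link by its deficit $D(h)\ge0$ from the optimal value. Given links $h_0,\dots,h_k$, mix their pointwise minimum and maximum to get a function $g$ with source mean $H_P$. Removing $g$ from the sum of the links leaves $k$ times another link $r$:

$$h_0+\dots+h_k=g+kr.$$

The deficit is affine and $D(r)\ge0$, so $D(g)\le D(h_0)+\dots+D(h_k)$. For summable deficits, this bound survives the monotone limits that define $\liminf$ and $\limsup$. Appendix A.2 gives the complete argument.

To name the endpoints, put $b=\overline h-\underline h$ and $d=H_P-\mathbb E_P\underline h$. Let $\mathcal Z(d)$ be the set of measurable $z:\mathcal X\to[0,1]$ with $\mathbb E_P[bz]=d$, and define

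$$\Phi_-(d)=\inf_{z\in\mathcal Z(d)}\int bz\,dQ^{\rm ac},\qquad \Phi_+(d)=\sup_{z\in\mathcal Z(d)}\int bz\,dQ^{\rm ac}.$$

**Theorem 2 (Exact truth-band region; Anonymous, 2027, Theorem 4).** *A compatible link exists if and only if $0\le d\le\mathbb E_Pb$. In that case, the risks attained by compatible measurable links are precisely the points of*

$$1-C_Q+\Big[\,\mathbb E_Q\underline h+\Phi_-(d),\ \ \mathbb E_Q\underline h+\Phi_+(d)+\int b\,dQ^\perp\Big].$$

Lemma 1 shows that the interval is closed. Its endpoints take this form because a link can be overwritten on $S$ without changing its source mean. Appendix A.3 carries out the calculation.

## 4 The Overlap Frontier from a Null Set

Now let the evaluator know the labeled source law, including the joint law of $(X,A,y^\star(X))$ for $X\sim P$, and the unlabeled target law of prompts and generations. Worlds that share these laws are *compatible*. Write $R_{\rm ac}=\int(1-a)\,dQ^{\rm ac}$.

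**Theorem 3 (Exact overlap frontier; Anonymous, 2027, Theorem 3).** *Fix $P$, $Q$, and the score. Compatible worlds share the value $R_{\rm ac}$ and have risks in $[R_{\rm ac},R_{\rm ac}+\beta]$. Their risks therefore differ by at most $\beta$, and each is within $\beta/2$ of the midpoint. For every $P,Q$, two compatible binary exact-match worlds have risks exactly $\beta$ apart. Hence the worst-case identification diameter is $\beta$, and risk is universally point identified if and only if $Q\ll P$.*

The width bound is the zero-budget case of Theorem 2. For two compatible worlds, $|a_0-a_1|$ lies in the band $[0,1]$ and has source mean zero, so its target mean is at most $\beta$. Appendix A.4 proves all the assertions directly. The original proof of this theorem is already short. We keep its extremal pair of worlds and remove only its use of the density.

## 5 Comparison with Existing Proofs

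We know of no other treatment of Theorem 2 as stated. Its attainment step, however, is a form of the classical existence of a most powerful test of given size. Proofs of that fact are therefore the right benchmark. Table 1 lists what each route uses.

Table 1: Ingredients of the attainment step.

| Route | Results invoked | Remaining work |
|---|---|---|
| Weak-* compactness (source paper) | Radon–Nikodym, $L_\infty=(L_1)^*$, Banach–Alaoglu | Check weak-* closedness and continuity, then adjust the optimizer on $S$ |
| Neyman–Pearson threshold | Radon–Nikodym, continuity of measure | Select a quantile, randomize on ties, compare with other allocations, and treat the budget at which the threshold can be infinite |
| Convex combinations in Hilbert space | Parallelogram law, completeness of $L_2$ | Nearly minimize the norm over each tail, prove the Cauchy property, and choose a representative in the band |
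| Pointwise envelopes (this paper) | Bounded convergence, Bolzano–Weierstrass in $[0,1]$ | Apply one averaging identity and pass to the limit twice |

The threshold argument is the simplest earlier route we know, and the source paper describes its optimizer informally. Once the density is granted, it is comparable to ours in length, and it gives an explicit formula. Our saving over it lies in prerequisites and cases. The threshold argument cannot begin without a density or a Hahn decomposition, whereas Appendix A starts from the basic properties of the integral. One argument also covers both endpoints, every feasible budget, and the covered and target-only prompts together.

## 6 Related Work

**Partial identification for language models.** The model, both theorem statements, the parametrization by $z$, and the device of modifying a link or a truth on a source-null set come from Anonymous (2027). Worst-case bounds for unobserved bounded outcomes are classical (Manski, 1990). Chen et al. (2026) bound a latent prevalence from language-model reports, using a greedy allocation on a finite space.

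**Optimization under one integral constraint.** The threshold solution is the lemma of Neyman & Pearson (1933), given with randomization by Lehmann & Romano (2005, Theorem 3.2.1). Analysts know it as the bathtub principle (Lieb & Loss, 2001, Theorem 1.14). Tabri (2026) rederives the lemma through partial matching. That proof also uses densities, a quantile, and separate boundary cases. Closedness results for ranges of vector measures (Dvoretzky et al., 1951) are more general still. Lemma 1 is thus a known fact, and our contribution is its proof.

**Elementary substitutes for compactness.** Komlós (1967) obtains convergence by averaging a subsequence, and Beiglböck et al. (2012) use a short Hilbert-space version of this idea. The closest precedent for our method is a well-known proof of the Hahn decomposition. It takes the lower or upper limit of sets whose signed measures are within $2^{-i}$ of the supremum, and we borrow its summable errors and its two monotone limits. That problem has no moment constraint, whereas here both limits can be infeasible (Appendix B). The step we add is to mix the two envelopes and bound the deficit of the mixture through the remainder $r$. We have not seen this step elsewhere.

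## 7 Conclusion

The exact risk region needs neither compactness in a function space nor an ordering of prompts by a density ratio. Pointwise minima and maxima supply monotone limits, a scalar mixture restores the source mean, and an averaging identity controls the loss. The method relies on there being a single moment constraint, since one mixing weight cannot in general restore several means.

## A Complete Proofs

### A.1 The target-only set

This standard argument justifies the notation in (2). Choose $P$-null sets whose $Q$-measures tend to $\sup\{Q(N):P(N)=0\}$. Their union $S$ is $P$-null and attains the supremum. If $P(N)=0$, then $S\cup N$ is also $P$-null, so maximality gives $Q(N\setminus S)=0$. Thus $Q^{\rm ac}\ll P$, while $Q^\perp$ is carried by a $P$-null set.

Suppose another such decomposition has its singular part carried by a $P$-null set $T$. That part is then the restriction of $Q$ to $S\cup T$, which equals $Q^\perp$ because $Q(T\setminus S)=0$. So (2) is the decomposition used in the source paper.

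### A.2 Attainment of the endpoints

*Proof of Lemma 1.* For the maximum, put $D(h)=\sup_{f\in\mathcal H}\mathbb E_Qf-\mathbb E_Qh$. For the minimum, put $D(h)=\mathbb E_Qh-\inf_{f\in\mathcal H}\mathbb E_Qf$. Either way, $D$ is affine and nonnegative on $\mathcal H$, and we may choose $h_1,h_2,\ldots\in\mathcal H$ with $D(h_i)\le2^{-i}$.

Fix $n,k\ge1$. The pointwise minimum and maximum of $h_n,\dots,h_{n+k}$ lie in the band, and their source means bracket $H_P$. Hence, for some $\theta_{n,k}\in[0,1]$,

$$g_{n,k}=(1-\theta_{n,k})\min_{n\le i\le n+k}h_i+\theta_{n,k}\max_{n\le i\le n+k}h_i\ \in\ \mathcal H.$$

The remainder $r=(h_n+\dots+h_{n+k}-g_{n,k})/k$ also has source mean $H_P$. At each prompt it lies between the average of the $k$ smallest and the average of the $k$ largest of these $k+1$ values, and therefore in the band. So $r\in\mathcal H$, and

$$D(g_{n,k})\ \le\ D(g_{n,k})+kD(r)\ =\ \sum_{i=n}^{n+k}D(h_i)\ \le\ 2^{1-n}. \tag{3}$$

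Links take values in $[-1,1]$. By bounded convergence, a pointwise limit of a sequence of links is a link, and $D$ passes to the limit. For each $n$, let $k\to\infty$ along a subsequence on which $\theta_{n,k}$ converges to some $\theta_n$. Then (3) gives

$$g_n=(1-\theta_n)\inf_{i\ge n}h_i+\theta_n\sup_{i\ge n}h_i\ \in\ \mathcal H,\qquad D(g_n)\le2^{1-n}.$$

Now let $n\to\infty$ along a subsequence on which $\theta_n$ converges to some $\theta$. This gives

$$g=(1-\theta)\liminf_i h_i+\theta\limsup_i h_i\ \in\ \mathcal H,\qquad D(g)=0.\qquad\square$$

### A.3 The truth-band region

*Proof of Theorem 2.* The links are exactly the functions $h=\underline h+bz$ with $z\in\mathcal Z(d)$. To recover $z$ from $h$, take $(h-\underline h)/b$ where $b>0$ and zero elsewhere. For $0\le z\le1$ the value $\mathbb E_P[bz]$ lies in $[0,\mathbb E_Pb]$, and constant functions $z$ give every such value. This proves the feasibility criterion.

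When $\mathcal H$ is nonempty, convexity and Lemma 1 show that $\{\mathbb E_Qh:h\in\mathcal H\}$ is a closed interval. To find its endpoints, write

$$\mathbb E_Qh=\mathbb E_Q\underline h+\int bz\,dQ^{\rm ac}+\int bz\,dQ^\perp .$$

The last term lies in $[0,\int b\,dQ^\perp]$. Overwriting $z$ on $S$ by $0$ or by $1$ moves it to the corresponding end of this range, and changes neither $\mathbb E_P[bz]$ nor the middle term. The infimum and supremum of $\mathbb E_Qh$ are therefore

$$\mathbb E_Q\underline h+\Phi_-(d)\qquad\text{and}\qquad\mathbb E_Q\underline h+\Phi_+(d)+\int b\,dQ^\perp.$$

Adding $1-C_Q$, as in (1), completes the proof. $\square$

### A.4 The overlap frontier

*Proof of Theorem 3.* For every measurable $E$, the labeled source law determines

$$\int_Ea\,dP=\mathbb E\big[\mathbf 1_E(X)\,s_X(A,y^\star(X))\big].$$

Let $a_0,a_1$ be the accuracies of two compatible worlds. Taking $E=\{a_0>a_1\}$ and $E=\{a_1>a_0\}$ shows that $a_0=a_1$ almost surely under $P$, and hence under $Q^{\rm ac}$. The worlds thus share $R_{\rm ac}$. In each world,

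$$R_Q-R_{\rm ac}=\int_S(1-a)\,dQ\in[0,\beta],$$

which gives the interval, the bound on differences, and the midpoint bound.

For sharpness we use the pair from the source paper. Take responses in $\{0,1\}$, the exact-match score, and a generator that always returns $0$. The truths $y^\star\equiv0$ and $y^\star=\mathbf 1_S$ give the same labeled source law because $P(S)=0$. They give the same unlabeled target law because the generator is shared. Their risks are $0$ and $\beta$.

Universal point identification is therefore equivalent to $\beta=0$. Since $\beta$ is the largest $Q$-measure of a $P$-null set, this is equivalent to $Q\ll P$. $\square$

## B Why the Envelopes Are Mixed

Let $P=Q$ be Lebesgue measure on $[0,1)$, with $c\equiv1$, band $[0,1]$, and $H_P=1/2$. Let $h_i(x)$ be the $i$th binary digit of $x$. Every $h_i$ is an optimal link. Any two differ on a set of measure $1/2$, so by bounded convergence no subsequence converges pointwise. Outside a countable set, $\liminf_i h_i=0$ and $\limsup_i h_i=1$, so neither limit has the required source mean. The construction of Appendix A.2 selects $\theta=1/2$ and returns an optimal link equal to $1/2$ almost everywhere.
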